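\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathcal P([-a,a])}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Elementary Convergence Proof for the Nonparametric MLE under Laplace Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplace mechanism makes a bounded measurement locally private by adding noise of a known scale $b$. The distribution of the measurements can then be estimated from $n$ noisy reports by the nonparametric maximum likelihood estimator (NPMLE). Xiong, Ju and Rao proved that its 1-Wasserstein error is $\mathcal O_p(n^{-3/16}\sqrt{\log n})$, with explicit dependence on $b$. Their proof combines Fourier multiplier estimates, an entropy bound for convex hulls, and a general rate theorem for maximum likelihood. We give a short proof that needs none of these tools. We first reduce deconvolution to a difference quotient. We then expand the square root of the fitted density in cosines, after which the only stochastic estimate needed is the variance of a sample mean. The resulting bounds hold in expectation for every $n$ and have no logarithmic factor. They show that the NPMLE is consistent when $b$ grows more slowly than $n^{1/3}$, and a two-point argument shows that no estimator tolerates more noise.
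\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Motivation.}
Under local differential privacy~\cite{duchi}, each participant randomizes a record before anyone else sees it. For a record $\theta_i\in[-a,a]$, the Laplace mechanism~\cite{dwork} reports
\[
X_i=\theta_i+Z_i,\qquad Z_i\sim\mathrm{Lap}(0,b).
\]
An analyst who wants the population distribution $g_0$ of the records has to undo a convolution. The NPMLE $\widehat g_n$ does so without a tuning parameter, and one would like to know how its error depends on $n$ and $b$.

The main result of Xiong, Ju and Rao~\cite[Theorem~5.1, Corollaries~5.2 and~5.3]{xjr} addresses this question. Let $m_g$ be the density of a report when the records have law $g$, and let $H$ and $W_1$ be the Hellinger and 1-Wasserstein distances. With $r_n:=(1+a/b)^{1/4}e^{a/(2b)}n^{-3/8}\to0$, they show that for every $g_0$ on $[-a,a]$,
\begin{equation}\label{eq:target}
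H(m_{\widehat g_n},m_{g_0})=\mathcal O_p(r_n),\qquad
W_1(\widehat g_n,g_0)=\mathcal O_p\Big(ar_n+b\sqrt{r_n\log(1/r_n)}\Big).
\end{equation}
For fixed $a$ and a nondecreasing noise scale $b=b_n$, this becomes
\begin{equation}\label{eq:target-bn}
W_1(\widehat g_n,g_0)=\mathcal O_p\Big(an^{-3/8}+b_nn^{-3/16}\sqrt{\log n}\Big).
\end{equation}

\paragraph{Our contributions.}
Our main contribution is a proof of \eqref{eq:target} and \eqref{eq:target-bn} from first principles. The key observation is that the second derivative of $\sqrt{m_g}$ is bounded from above, whatever $g$ is. Its cosine coefficients therefore decay like $k^{-2}$. Comparing the likelihoods of $\widehat g_n$ and $g_0$ bounds $H^2$ by a sum with one term for each coefficient, and the $k$-th term has expectation at most of order $\min\{n^{-1},k^{-2}n^{-1/2}\}$. These add up to order $n^{-3/4}$. No covering number, chaining argument or concentration inequality is involved, and the passage to $W_1$ takes a single moving average.

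The shorter argument also loses less. It removes the logarithm from \eqref{eq:target} and replaces the exponential dependence on $a/b$ by a polynomial one. It gives consistency for noise growing as $b_n=o(n^{1/3})$, which we show to be necessary. This closes the gap between the exponents $3/16$ and $1/2$ left open in~\cite{xjr}.

\paragraph{Related work.}
The Hellinger rate $n^{-3/8}$ for Laplace mixtures with bounded locations appears in Scricciolo~\cite[Remark~3]{scricciolo}. Both that paper and~\cite{xjr} derive it from van de Geer's theorem for convex models~\cite{vdg96} and the Ball--Pajor entropy bound~\cite{ballpajor}. We replace these two results by a direct calculation, whose general devices are familiar. The square-root likelihood inequality is standard; see~\cite{vdg93}. Keeping a negative quadratic term to offset the noise is the idea behind~\cite{liang}, and bounding a risk one coordinate at a time over a hyperrectangle is classical in the Gaussian sequence model~\cite{donoho}. A one-sided curvature bound, imposed on the log-density, also underlies recent work of Ki, Kim and Guntuboyina~\cite{ki}. They study a different estimator, over a class that contains the Laplace mixtures considered here.

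For deconvolution, \cite{xjr} adapts the frequency splitting of Rousseau and Scricciolo~\cite{rousseau}. We use instead the classical inversion formula for Laplace noise (see, for example, \cite{vanes}), together with the smoothing strategy of Nguyen~\cite{nguyen}. Bariletto, Le, Rinaldo and Ho~\cite[Theorem~8]{bariletto} have already used inversion by a differential operator to prove $W_1(g,g_0)^2\lesssim\|m_g-m_{g_0}\|_1$ without a logarithm, in a more general setting. Our one-dimensional version has explicit constants, and its leading term involves the density error on $[-a,a]$ only. This localization is needed to reach $n^{1/3}$.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes notation and records the inversion formula. Section~\ref{sec:deconv} proves the deconvolution inequality. Section~\ref{sec:rate} completes the proof of \eqref{eq:target} and \eqref{eq:target-bn} and then discusses sharpness, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} proves the two sharpness statements, which the main proof does not use.

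\section{Model and preliminaries}\label{sec:model}

Let $a,b>0$ be known, and let $\epsilon:=2a/b$, the privacy loss budget of the mechanism. For $g$ in the set $\Pa$ of probability measures on $[-a,a]$, put
\[
m_g(x):=\int f_b(x-\theta)\,g(\mrd\theta),\qquad f_b(z):=\frac1{2b}e^{-|z|/b}.
\]
The distribution functions of $g$, $g_0$ and $m_g$ are denoted by $G$, $G_0$ and $M_g$. We observe an i.i.d.\ sample $X_1,\dots,X_n$ from $m_{g_0}$, where $g_0\in\Pa$ is arbitrary. The NPMLE $\widehat g_n$ maximizes $\ell_n(g):=\sum_i\log m_g(X_i)$ over $\Pa$. We use its optimality only through the inequality $\ell_n(\widehat g_n)\ge\ell_n(g_0)$. The two losses are
\[
H^2(p,q):=\frac12\int_{\mathbb R}(\sqrt p-\sqrt q)^2\,\mrd x,\qquad
W_1(g,g_0)=\int_{-a}^a|G-G_0|\,\mrd x\le 2a .
\]

The next lemma lists what we need to know about the kernel.

\begin{lemma}[Tails and inversion formula]\label{lem:basic}
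For $g\in\Pa$, the density $m_g$ is Lipschitz, $0<m_g\le1/(2b)$, and
\begin{align}
m_g(x)&=m_g(\pm a)\,e^{-(|x|-a)/b}&&\text{for }\pm x\ge a,\label{eq:tails}\\
b^2m_g'&=M_g-G&&\text{almost everywhere.}\label{eq:inversion}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
For $g=\delta_\theta$, both sides of \eqref{eq:inversion} equal $\frac12\operatorname{sign}(\theta-x)e^{-|x-\theta|/b}$ at $x\neq\theta$, and the other claims are immediate. Integrating over $\theta$ gives the general case, by Fubini's theorem.
\end{proof}

\section{A localized deconvolution inequality}\label{sec:deconv}

By \eqref{eq:inversion}, recovering $G$ costs one derivative of $m_g$. Averaging over a window of length $h$ turns that derivative into a difference quotient.

\begin{theorem}[Deconvolution inequality]\label{thm:deconv}
For $g,g_0\in\Pa$, let $d:=\|m_g-m_{g_0}\|_1$ and $d_a:=\int_{-a}^a|m_g-m_{g_0}|\,\mrd x$. Then
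\[
W_1(g,g_0)\le ad+4b\sqrt{d_a}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:deconv}]
Put $T:=G-G_0$, $U:=M_g-M_{g_0}$ and $u:=m_g-m_{g_0}$. Since $T=U-b^2u'$ almost everywhere, for $0<h<2a$ we have
\[
T(x)=\frac1h\int_0^h\big(T(x)-T(x+t)\big)\,\mrd t+\frac1h\int_0^hU(x+t)\,\mrd t-b^2\,\frac{u(x+h)-u(x)}h .
\]
Integrate the absolute value over $x\in[-a,a-h]$. Any distribution function $F$ satisfies $\int_{\mathbb R}|F(x+t)-F(x)|\,\mrd x=t$ for $t\ge0$, so the first term contributes at most $h$. On the remaining interval $[a-h,a]$, use $|T|\le1$. This gives
\begin{equation}\label{eq:deconv-h}
W_1(g,g_0)\le 2h+\int_{-a}^a|U|\,\mrd x+\frac{2b^2d_a}{h},
\end{equation}
which also holds trivially for $h\ge2a$. Because $\int u=0$, we have $|U|\le d/2$. Now take $h=b\sqrt{d_a}$, or let $h\downarrow0$ if $d_a=0$.
\end{proof}

Since $d_a\le d$, inequality \eqref{eq:deconv-h} and Theorem~\ref{thm:deconv} imply Theorem~4.7 and Corollary~4.8 of~\cite{xjr}, respectively.

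\section{Convergence rates for the NPMLE}\label{sec:rate}

We first bound the error of the fitted density and then transfer the bound to $\widehat g_n$.

\subsection{Hellinger rate}

Dividing the data by $b$ changes neither $\epsilon$, nor likelihood ratios, nor Hellinger distances. In this subsection we therefore take $b=1$, so that $[-a,a]$ has length $\epsilon$. We use the cosine basis of $L^2[-a,a]$, extended by zero,
\[
\phi_0(x):=\epsilon^{-1/2},\qquad \phi_k(x):=\sqrt{2/\epsilon}\,\cos\big(k\pi(x+a)/\epsilon\big),\quad k\ge1,
\]
and one function for each tail, $\phi_\pm(x):=e^{-(|x|-a)/2}\,\mathbf 1\{\pm x>a\}$. Together these are orthonormal in $L^2(\mathbb R)$. Unrestricted sums over $k$ run over $\{+,-,0,1,2,\dots\}$.

\begin{lemma}[Coefficient decay]\label{lem:decay}
For $g,g_0\in\Pa$, let $v:=\sqrt{m_g}-\sqrt{m_{g_0}}$ and $c_k:=\int v\phi_k$. Then
\[
|c_k|\le B/k^2\quad\text{for }k\ge1,\qquad\text{where }B:=\epsilon^{3/2}(1+\epsilon)^{1/2},
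\]
and $v=\sum_kc_k\phi_k$ both pointwise and in $L^2(\mathbb R)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $s:=\sqrt{m_g}$. By \eqref{eq:inversion}, its derivative has the right-continuous version $s'=(M_g-G)/(2s)$. This is a function of bounded variation times a locally Lipschitz one, so the product rule gives, as measures,
\[
\mrd s'=\frac s2\,\mrd x-\frac{g(\mrd x)}{2s}-\frac{(s')^2}{s}\,\mrd x\ \le\ \frac s2\,\mrd x .
\]
By \eqref{eq:tails}, $s'$ vanishes at $\pm\infty$, so its total variation is twice its positive variation. Hence
\begin{equation}\label{eq:variation}
\int_{\mathbb R}|\mrd s'|\le\int_{\mathbb R}s\,\mrd x=2s(-a)+\int_{-a}^as\,\mrd x+2s(a)\le\sqrt{\epsilon+8}.
\end{equation}
The last step is Cauchy--Schwarz, using $s(-a)^2+\int_{-a}^as^2+s(a)^2=\int m_g=1$.

For $\omega=k\pi/\epsilon$ with $k\ge1$, two integrations by parts give
\[
\omega^2\int_{-a}^as(x)\cos\big(\omega(x+a)\big)\,\mrd x=(-1)^ks'(a)-s'(-a)-\int_{(-a,a]}\cos\big(\omega(x+a)\big)\,\mrd s'(x).
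\]
The three terms on the right are bounded by the mass of $|\mrd s'|$ on $(a,\infty)$, $(-\infty,-a]$ and $(-a,a]$, respectively. Applying \eqref{eq:variation} to both $g$ and $g_0$, we obtain
\[
|c_k|\le2\sqrt{2/\epsilon}\;\frac{\epsilon^2\sqrt{\epsilon+8}}{\pi^2k^2}\le\frac B{k^2}.
\]
The cosine series therefore converges uniformly on $[-a,a]$, and its sum there is the continuous function $v$. For $\pm x>a$, \eqref{eq:tails} gives $v=c_\pm\phi_\pm$.
\end{proof}

We can now treat the likelihood one coefficient at a time.

\begin{theorem}[Hellinger risk of the NPMLE]\label{thm:hellinger}
For all $a,b>0$, $n\ge1$ and $g_0\in\Pa$,
\[
\E H^2(m_{\widehat g_n},m_{g_0})\le\rho_n^2:=\frac6n+4(1+\epsilon)^{1/4}\Big(\frac\epsilon n\Big)^{3/4}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hellinger}]
Take $g=\widehat g_n$ in Lemma~\ref{lem:decay}, and write $s_0:=\sqrt{m_{g_0}}$ and $H:=H(m_{\widehat g_n},m_{g_0})$. Then $\sum_kc_k^2=2H^2$ and $\int vs_0=-H^2$. The centered sample means
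\[
\xi_k:=\frac1n\sum_{i=1}^n\frac{\phi_k(X_i)}{s_0(X_i)}-\int\phi_ks_0
\qquad\text{satisfy}\qquad
\E\xi_k^2\le\frac1n\int\frac{\phi_k^2}{s_0^2}\,m_{g_0}=\frac1n .
\]
Since $\log(1+y)\le y$,
\[
0\le\frac{\ell_n(\widehat g_n)-\ell_n(g_0)}{2n}=\frac1n\sum_{i=1}^n\log\Big(1+\frac{v(X_i)}{s_0(X_i)}\Big)\le\frac1n\sum_{i=1}^n\frac{v(X_i)}{s_0(X_i)}=\sum_kc_k\xi_k-H^2 .
\]
Consequently,
\begin{equation}\label{eq:offset}
H^2=2H^2-H^2\le\sum_k\Big(2c_k\xi_k-\frac{c_k^2}2\Big).
\end{equation}
Each summand is at most $2\xi_k^2$, by completing the square. For $k\ge1$ it is also at most $2B|\xi_k|/k^2$, by Lemma~\ref{lem:decay}. Neither bound involves $\widehat g_n$. Using the first for $k\in\{+,-,0\}$ and the better of the two for $k\ge1$, we get
\[
\E H^2\le\frac6n+2\sum_{k\ge1}\min\Big\{\frac1n,\frac B{k^2\sqrt n}\Big\}
\le\frac6n+2\int_0^\infty\min\Big\{\frac1n,\frac B{t^2\sqrt n}\Big\}\mrd t
=\frac6n+\frac{4\sqrt B}{n^{3/4}}.\qedhere
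\]
\end{proof}

\subsection{Wasserstein rate}

We return to a general noise scale $b$ and combine the two theorems.

\begin{corollary}[Wasserstein risk of the NPMLE]\label{cor:w1}
For all $a,b>0$, $n\ge1$ and $g_0\in\Pa$,
\begin{equation}\label{eq:w1}
\E W_1(\widehat g_n,g_0)\le3a\rho_n+7b\min\{1,a/b\}^{1/4}\sqrt{\rho_n}.
\end{equation}
Moreover $\rho_n\le\sqrt{10}\,r_n$. Hence both bounds in \eqref{eq:target} hold, even with the logarithm omitted.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:w1}]
Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy--Schwarz on $\mathbb R$ and on $[-a,a]$. Since $\int_{-a}^am_g\le\min\{1,a/b\}$ for every $g$, this gives
\[
d\le\sqrt8\,H,\qquad d_a\le\sqrt{8\min\{1,a/b\}}\,H .
\]
Theorems~\ref{thm:deconv} and~\ref{thm:hellinger} and Jensen's inequality now yield \eqref{eq:w1}. Next,
\[
\rho_n^2\le(10+4\epsilon)n^{-3/4}\le10(1+a/b)n^{-3/4}\le10r_n^2,
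\]
and \eqref{eq:target} follows from Markov's inequality.
\end{proof}

The constants in \eqref{eq:w1} are numerical, so the noise scale may depend on $n$.

\begin{corollary}[Growing noise scale]\label{cor:growth}
Fix $a>0$ and suppose that $b=b_n\ge b_*>0$. There is a constant $C=C(a,b_*)$ such that
\[
\sup_{g_0\in\Pa}\E W_1(\widehat g_n,g_0)\le C\big(b_n^3/n\big)^{3/16}.
\]
In particular, \eqref{eq:target-bn} holds, and the NPMLE is uniformly consistent if $b_n=o(n^{1/3})$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
If $b_n^3>n$, use $W_1\le2a$. Otherwise $1/n\le(nb_n)^{-3/4}$, so $\rho_n\lesssim(nb_n)^{-3/8}$, with constants depending on $a$ and $b_*$. By \eqref{eq:w1},
\[
\E W_1(\widehat g_n,g_0)\lesssim(nb_n)^{-3/8}+b_n^{3/4}(nb_n)^{-3/16}\lesssim b_n^{9/16}n^{-3/16}.
\]
For \eqref{eq:target-bn}, take $b_*=b_1$ and note that $b_n^{9/16}\le b_1^{-7/16}b_n$.
\end{proof}

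This completes the proof of the main result of~\cite{xjr}.

\subsection{Sharpness}

Theorem~5.4 of~\cite{xjr} rules out consistency for $b_n\gtrsim\sqrt n$ by testing $\delta_{-a}$ against $\delta_a$. Applied to two distributions with the same mean, their argument matches the growth condition of Corollary~\ref{cor:growth}.

\begin{theorem}[Impossibility under $n^{1/3}$-scale noise]\label{thm:lower}
Let $g_1:=\delta_0$ and $g_2:=\frac12(\delta_{-a}+\delta_a)$, and let $\mathbb P_g^n$ be the law of the sample under $g$. Every estimator $g_n^\star$ satisfies
\[
\max_{j=1,2}\ \mathbb P_{g_j}^n\big(W_1(g_n^\star,g_j)\ge a/2\big)\ge\frac14\exp\Big(-\frac{3na^3}{2b^3}\Big).
\]
Hence, if $a$ is fixed and $b_n/n^{1/3}\not\to0$, no estimator is consistent at both $g_1$ and $g_2$.
\end{theorem}

For fixed $a$ and a bounded sequence of budgets $\epsilon_n=2a/b_n$, consistent recovery over $\Pa$ is thus possible exactly when $n\epsilon_n^3\to\infty$, and the NPMLE then achieves it.

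The exponent $3/16$, on the other hand, can be improved. It suffices to use a localized basis in \eqref{eq:offset}, at the price of computing a fourth moment.

\begin{proposition}[Faster rate at a fixed noise scale]\label{prop:faster}
There is a constant $C=C(a,b)$ such that, for all $n\ge1$ and $g_0\in\Pa$,
\[
\E H^2(m_{\widehat g_n},m_{g_0})\le Cn^{-4/5},\qquad \E W_1(\widehat g_n,g_0)\le Cn^{-1/5}.
\]
\end{proposition}

The exponent $1/5$ is that of the minimax lower bound of Dedecker, Fischer and Michel~\cite{dedecker}, which is stated for a class defined by a moment condition. Theorem~\ref{thm:lower} and Proposition~\ref{prop:faster} are proved in Appendix~\ref{app}.

\section{Conclusion}\label{sec:conclusion}

Both halves of the convergence proof come from the identity $b^2m_g'=M_g-G$. Averaged over a short window, it converts density error into Wasserstein error. Differentiated once, it bounds the curvature of $\sqrt{m_g}$ from above, which lets the likelihood be analyzed coefficient by coefficient. The resulting bounds contain those of~\cite{xjr} and identify $n^{1/3}$ as the critical noise scale.

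The argument is one-dimensional in two places: it writes $W_1$ through distribution functions, and it represents each tail by a single basis function. We do not know whether an equally short proof exists for multivariate records.

\appendix
\section{Remaining proofs for Section~\ref{sec:rate}}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $t:=a/b$ and $m_j:=m_{g_j}$. On $[-a,a]$, both $2b\,m_1(x)=e^{-|x|/b}$ and $2b\,m_2(x)=e^{-t}\cosh(x/b)$ lie in $[e^{-t},1]$. Outside this interval, $m_2=m_1\cosh t$ and $m_1$ has mass $e^{-t}$. Bounding the Kullback--Leibler divergence by its symmetrization gives
\[
\mathrm{KL}(m_1\|m_2)\le\int(m_1-m_2)\log\frac{m_1}{m_2}
\le2a\cdot\frac t{2b}\cdot t+e^{-t}(\cosh t-1)\log\cosh t\le\frac32t^3,
\]
where we used $e^{-t}(\cosh t-1)=(1-e^{-t})^2/2\le t^2/2$ and $\log\cosh t\le t$.

The Bretagnolle--Huber inequality~\cite[Theorem~14.2]{lattimore} states that $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for any probability measures $\mathbb P,\mathbb Q$ and any event $A$. Apply it with $\mathbb P=\mathbb P_{g_1}^n$, $\mathbb Q=\mathbb P_{g_2}^n$ and $A=\{W_1(g_n^\star,g_1)\ge a/2\}$, so that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le3nt^3/2$. Since $W_1(g_1,g_2)=a$, we have $W_1(g_n^\star,g_2)\ge a/2$ on $A^c$, and the bound follows. If $b_n/n^{1/3}\not\to0$, the bound stays away from zero along a subsequence.
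\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:faster}]
Rescale so that $b=1$, let constants depend on $a$, and keep the notation of the proof of Theorem~\ref{thm:hellinger}. We replace the cosines by the piecewise affine system of Alpert~\cite{alpert}. For $j\ge0$, split $[-a,a]$ into $2^j$ dyadic cells of length $h_j:=\epsilon2^{-j}$, and let $V_j$ be the space of functions that are affine on each cell. The orthogonal complement of $V_j$ in $V_{j+1}$ has an orthonormal basis $\Phi_j$ with two functions supported on each cell. By scaling, these functions are bounded by a constant times $2^{j/2}$.

The orthogonal projection onto $V_j$ acts cell by cell, preserves constants, and is bounded in the supremum norm uniformly in $j$. The projections of the continuous function $v$ thus converge to $v$ uniformly on $[-a,a]$. So \eqref{eq:offset} holds, summed level by level, for the system formed by $\phi_\pm$, an orthonormal basis of $V_0$, and $\Phi_0,\Phi_1,\dots$. Write $c_\phi$ and $\xi_\phi$ for the coefficient and the centered mean attached to $\phi$, and $S_j$ for the part of the sum that comes from $\Phi_j$. As before, the first four functions contribute at most $8/n$ in expectation, and $\E S_j\le2^{j+2}/n$.

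We need a second bound for large $j$. On a cell, $v$ differs from an affine function by at most $h_j$ times the variation of $v'$ in the interior of the cell. Each $\phi\in\Phi_j$ is orthogonal to affine functions and has $\|\phi\|_1\le h_j^{1/2}$. Hence \eqref{eq:variation} gives
\[
\sum_{\phi\in\Phi_j}|c_\phi|\lesssim2^{-3j/2}.
\]
Since $m_{g_0}\ge e^{-2a}/2$ on $[-a,a]$, the variable $Y=\phi(X_1)/s_0(X_1)$ satisfies $|Y|\lesssim2^{j/2}$ and $\E Y^2=1$. Therefore $\E\xi_\phi^4\lesssim n^{-2}+2^jn^{-3}$. Considering the cases $|\xi|\le\lambda$ and $|\xi|>\lambda$ shows that $2c\xi-c^2/2\le2\lambda|c|+2\xi^4/\lambda^2$ for every $\lambda>0$. It follows that
\[
\E S_j\lesssim\inf_{\lambda>0}\Big\{\lambda2^{-3j/2}+\frac{2^j(n^{-2}+2^jn^{-3})}{\lambda^2}\Big\}
\lesssim2^{-2j/3}n^{-2/3}+2^{-j/3}n^{-1}.
\]
Summing the first bound over $2^j\le n^{1/5}$ and the second over $2^j>n^{1/5}$ gives $\E H^2\lesssim n^{-4/5}$. The Wasserstein bound follows from Theorem~\ref{thm:deconv}, as in Corollary~\ref{cor:w1}.
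\end{proof}

\end{document}
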